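\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{The Capability of Extended PD Control for Uncertain Linear Stochastic Systems of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how much control-dependent noise an extended proportional-derivative (PD) controller can tolerate, and how much of this tolerance is lost by not knowing the plant. We consider systems of order $n\ge2$ with $m$ inputs and unit input gain, whose drift and diffusion are linear with constant norm-bounded coefficients. An explicit number $U_n$ is formed from the unstable zeros of one polynomial. For $n=2$, the condition $U_n<1$ is the quartic inequality of Zhao and Zhang. We prove that every plant can be stabilized in mean square by its own matrix gains if and only if $U_n<1$, and that one set of scalar gains stabilizes all plants if $U_n<1/4$. Some loss is unavoidable: once $n\ge3$ or $m\ge2$, the condition $U_n<1$ does not guarantee common scalar gains. If the drift bounds and the diffusion bounds are fixed, equal for all derivatives and not all zero, both thresholds for the input noise amplitude are asymptotic to $\sqrt{\pi/(2n)}$. Finally, for one input, $n\ge3$ and drift coefficients in arbitrary intervals, we find the smallest universal set of drifts on which given gains must be tested. It has exactly $2(2^{\lfloor n/2\rfloor}-1)(2^{\lfloor (n-1)/2\rfloor}-1)$ elements.
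\end{abstract}

\section{Introduction}
A feedback loop can fail for two different reasons. The plant may be too difficult for any controller, or the designer may know too little about it. The distinction matters for proportional-integral-derivative (PID) control, whose gains are meant to be chosen from a few bounds without a model.

The theory of such designs has advanced quickly. The extended PID controller, which feeds back higher derivatives of the error, was studied for deterministic systems of arbitrary order in \cite{ZG} and for stochastic systems in \cite{QZ}. In the latter work the diffusion does not depend on the input, and uncertainty of any size can be overcome. Exact gain regions have been obtained for deterministic second order systems in \cite{Z26,ZZG}, and in \cite{ZZG} a single linear plant decides whether given gains are admissible.

When the input also drives the noise, large gains become harmful. Zhao and Zhang \cite{ZZ} showed that a scalar second order linear class is stabilizable by PD control exactly when its bounds satisfy a quartic inequality. Here again one plant, with both drift coefficients at their upper bounds, decides everything. In particular, ignorance of the plant costs nothing in their scalar problem. This suggests a question which, to our knowledge, has not been raised: \emph{what replaces the quartic at higher order, and is ignorance still free?}

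Two earlier lines of work are close to this question. For a known plant, stabilizability under control-dependent noise is a classical subject \cite{WW}. With one input, the limit is set by the sum of the real parts of the unstable poles \cite{BMF,PDV}. Bounds on the largest such sum over a polytope of plants can be computed by linear matrix inequalities \cite{Chesi}. For an interval family and fixed gains, four polynomials decide stability in the absence of noise \cite{Kh}, and the largest $H_2$ norm is attained at one of the corners \cite{SDN}. Our contributions are as follows.

1) We find the exact condition $U_n<1$ under which every linear plant of the class is stabilizable, for every order and every number of inputs. From order three on, the signs of the worst plant change in pairs, so it is not the plant with all coefficients at their upper bounds.

2) We construct common scalar gains whenever $U_n<1/4$. Thus ignorance costs at most a factor of two in the noise amplitudes, whatever the order and the dimension. The cost can be positive in every case other than the scalar second order one. For uniform bounds it vanishes as the order grows.

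3) For one input and interval drift coefficients, we determine exactly which corners are needed to test given gains. This sharpens the corner theorem of \cite{SDN}, for a fixed numerator, to a list that cannot be shortened.

Section II formulates the problem and Section III states the results. They are proved in Section IV, with the help of four lemmas given in the Appendix. Section V lists what remains open.

\section{Mathematical Formulation}
\subsection{Notations and Definitions}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $I$ for an identity matrix, and $\mathcal L$ for the It\^o differential operator. Unless stated otherwise, sums over $j$ run from $0$ to $n-1$. Polynomials have real coefficients, and $f_j$ is the coefficient of $s^j$ in $f(s)$. A polynomial is Hurwitz if all its zeros have negative real parts. Counting zeros with multiplicity, put
\[
h(f):=\sum_{f(\zeta)=0}\max\{\re\zeta,0\}.
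\]
For monic $f$, let $f^\flat$ be the monic polynomial obtained by reflecting the right half-plane zeros of $f$ in the imaginary axis. If $p$ is monic and Hurwitz of degree $n$, and $f,g$ have degree less than $n$, put
\[
\langle f,g\rangle_p:=\frac1\pi\int_0^\infty
\frac{\re\big[f(i\omega)\overline{g(i\omega)}\big]}{|p(i\omega)|^2}\,\dd\omega,
\qquad \|f\|_p^2:=\langle f,f\rangle_p .
\]
Thus $\|f\|_p$ is the $H_2$ norm of $f/p$.

\subsection{The Control System}
Let $n\ge2$ and $m\ge1$. Consider
\begin{align}\label{sys}
\dd x_j&=x_{j+1}\dd t,\qquad 0\le j\le n-2,\nonumber\\
\dd x_{n-1}&=\Big(\sum_j a_jx_j+u\Big)\dd t+\Big(\sum_j c_jx_j+eu\Big)\dd B_t,
\end{align}
where $x_j,u\in\mathbb R^m$ and $B_t$ is a scalar standard Brownian motion. The extended PD control for the setpoint zero is
\begin{equation}\label{pd}
u=-\sum_j k_jx_j .
\end{equation}
The closed loop is called \emph{stable} if $\mathbb E\|x(t)\|^2\to0$ for every initial state, where $x=(x_0,\dots,x_{n-1})$. The convergence is then exponential, because the second moments satisfy a linear differential equation.

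\begin{Assumption}
The coefficients are constant real $m\times m$ matrices with
\[
\|a_j\|\le L_j,\qquad \|c_j\|\le N_j,\qquad \|e\|\le M,
\]
where $L_j,N_j\ge0$ and $M>0$ are known.
\end{Assumption}

\begin{Definition}
The class of plants satisfying Assumption 1 is \emph{individually stabilizable} if each of its plants is stabilized by some gains $k_j\in\mathbb R^{m\times m}$, which may depend on the plant. It is \emph{jointly stabilizable} if one choice of scalar gains $k_j\in\mathbb R$ stabilizes all its plants.
\end{Definition}

For $n=2$, joint stabilizability is the property studied in \cite[Section III-B]{ZZ}, with indices shifted by one.

\section{Main Results}
\subsection{Individual Stabilizability}
Put $A_j:=L_j+N_j/M$. Let $\sigma_j=1$ if $n-j\equiv1,2\pmod 4$, and let $\sigma_j=-1$ otherwise. Define
\begin{align}
w(s)&:=s^n-\sum_j\sigma_jA_js^j
=s^n-A_{n-1}s^{n-1}-A_{n-2}s^{n-2}+A_{n-3}s^{n-3}+A_{n-4}s^{n-4}-\cdots,\nonumber\\
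U_n&:=2M^2h(w).\label{U}
\end{align}

\begin{Theorem}
For all $n\ge2$ and $m\ge1$, the class is individually stabilizable if and only if $U_n<1$. If $U_n\ge1$, the plant
\begin{equation}\label{worst}
a_j=\sigma_jL_jI,\qquad c_j=\sigma_jN_jI,\qquad e=-MI
\end{equation}
has an initial state from which no progressively measurable control, with $\mathbb E\int_0^t\|u\|^2<\infty$ for all $t$, achieves $\mathbb E\|x(t)\|^2\to0$.
\end{Theorem}

\begin{Remark}
For $n=2$, the condition $U_2<1$ means $w(1/(2M^2))>0$, that is,
\[
4L_0M^4+4N_0M^3+2L_1M^2+2N_1M<1 .
\]
This is the quartic inequality of \cite{ZZ}. Its obvious extension $\sum_jA_j(2M^2)^{n-j}<1$ is not the right condition. For example, let $n=4$, let $L_0=1$, and let the other $L_j$ and all $N_j$ vanish. That extension gives $2M^2<1$. But $w=s^4+1$, so the true condition is $2\sqrt2M^2<1$.
\end{Remark}

\begin{Remark}
For $\omega>0$, define
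\[
X(\omega):=\sum_{n-j\text{ even}}A_j\omega^{j-n},\qquad
Y(\omega):=\sum_{n-j\text{ odd}}A_j\omega^{j-n}.
\]
Then $w(i\omega)=(i\omega)^n(1+X+iY)$, and formula \eqref{jensen} of the Appendix gives
\begin{equation}\label{hint}
2h(w)=A_{n-1}+\frac1\pi\int_0^\infty\log\big[(1+X)^2+Y^2\big]\dd\omega .
\end{equation}
Hence $h(w)$ increases with each $A_j$. Replacing every $A_j$ by $r^{n-j}A_j$ multiplies $h(w)$ by $r$. For fixed $L_j,N_j$, it follows that $U_n(M/r)\le U_n(M)/r$ when $r\ge1$. Unless all $L_j,N_j$ vanish, the equation $U_n=1$ therefore has a unique solution $M^*>0$, and $U_n<1$ means $M<M^*$.
\end{Remark}

\subsection{Joint Stabilizability}
For fixed $L_j,N_j$, let $M^\circ$ be the supremum of the values of $M$ for which the class is jointly stabilizable. Theorem 1 gives $M^\circ\le M^*$.

\begin{Theorem}
Let $n\ge2$ and $m\ge1$.

(i) If $U_n<1/4$, the class is jointly stabilizable. When $A_0>0$, one can take $k_j=p_j$, where $p$ is the monic Hurwitz polynomial with
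\begin{equation}\label{design}
|p(i\omega)|^2=\omega^{2n}\big(1+16X^2+16Y^2\big).
\end{equation}

(ii) If all $L_j$ vanish, the class is jointly stabilizable if and only if $U_n<1$.

(iii) If all $N_j$ vanish, then $M^\circ<M^*$ in each of the following cases:
\begin{itemize}
\item[(a)] some $L_j$ is positive, and the least such $j$ satisfies $n-j\equiv0,3\pmod4$;
\item[(b)] $n=2$, $m\ge2$ and $L_0,L_1>0$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Halving $M$ and all $N_j$ divides $U_n$ by four. So if every plant can be stabilized with full knowledge of its model, common scalar gains exist at half the noise amplitudes. Case (a) occurs at every order $n\ge3$. At orders three and four it covers all drift bounds with $L_0>0$.
\end{Remark}

\begin{Remark}
Theorem 2 in the arXiv version of \cite{ZZ} asserts that $U_2<1$ implies joint stabilizability for every $m$. Case (b) shows that this fails for $m\ge2$. That theorem assumes $N_0,N_1>0$, but raising these bounds slightly from zero enlarges the class and preserves $U_2<1$. The difficulty in its proof is that the upper left block of the Lyapunov matrix need not be symmetric. The scalar case is unaffected. By Theorem 1, the quartic is the exact condition in every dimension once the gains may be matrices depending on the plant.
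\end{Remark}

\begin{Corollary}
Fix $L,N\ge0$, not both zero, and let $L_j=L$ and $N_j=N$ for all $j$. Then, uniformly in $m$,
\[
M^\circ\sim M^*\sim\sqrt{\frac{\pi}{2n}}\qquad\text{as }n\to\infty .
\]
\end{Corollary}

The leading term depends neither on $L$ and $N$ nor on whether the plant is known.

\subsection{The Plants That Decide the Gain Set}
Now let $m=1$ and $n\ge3$, and allow the drift coefficients to range over arbitrary intervals:
\begin{equation}\label{box}
a_j=\bar a_j+\tau_jL_j,\qquad \tau=(\tau_0,\dots,\tau_{n-1})\in[-1,1]^n .
\end{equation}
Call a finite set $\mathcal S\subset[-1,1]^n$ a \emph{test set} if, for all real $\bar a_j,c_j,e,k_j$ and all $L_j\ge0$, stability for every $\tau\in\mathcal S$ implies stability for every $\tau\in[-1,1]^n$. Define
\[
\Sigma_n:=\big\{\tau\in\{-1,1\}^n:\ \tau_j=1\text{ for some odd }j,\text{ and }\tau_j=1\text{ for some even }j\ge2\big\}.
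\]

\begin{Theorem}
Let $m=1$ and $n\ge3$. A finite set $\mathcal S\subset[-1,1]^n$ is a test set if and only if it contains $\Sigma_n$. The smallest test set therefore has
\[
2\big(2^{\lfloor n/2\rfloor}-1\big)\big(2^{\lfloor (n-1)/2\rfloor}-1\big)
\]
elements. All of them are needed even if only plants with $c_0=\dots=c_{n-1}=0$ are considered.
\end{Theorem}

\begin{Remark}
The single drift of \cite{ZZ} is replaced by $2,6,18,42,98,\dots$ drifts at orders $3,4,5,6,7,\dots$. Without noise, four suffice at every order \cite{Kh}. The criterion of Lemma 1 is convex and even in $(c_0,\dots,c_{n-1},e)$. Hence, for $m=1$, the jointly stabilizing gains are exactly those that stabilize all plants with $a_j=\tau_jL_j$, $\tau\in\Sigma_n$, $c_j=\pm N_j$ and $e=M$. The minimality in Theorem 3 refers to arbitrary centers $\bar a_j$.
\end{Remark}

\section{Proofs of the Main Results}
For given plant and gains, with scalar gains read as multiples of $I$, put
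\begin{equation}\label{PQ}
P(s):=s^nI+\sum_j(k_j-a_j)s^j,\qquad Q(s):=\sum_j(c_j-ek_j)s^j,
\end{equation}
\[
J:=\max_{v\in\mathbb R^m,\ \|v\|=1}\ \frac1\pi\int_0^\infty\|Q(i\omega)P(i\omega)^{-1}v\|^2\dd\omega .
\]
We set $J=\infty$ if $\det P$ is not Hurwitz. By Lemma 1, $J<1$ implies stability, and the converse holds when $m=1$.

\subsection{Proof of Theorem 1}
\emph{Step 1: (A positivity property of the signs $\sigma_j$)}

Let $p$ be any monic Hurwitz polynomial of degree $n$. Put $\phi_j:=\sigma_js^j$ for $j<n$, and $\phi_n:=p-s^n$. We claim that
\begin{equation}\label{align}
\langle\phi_j,\phi_l\rangle_p\ge0,\qquad 0\le j,l\le n .
\end{equation}
For $j<n$ and $\omega>0$, the ratio of $\phi_j(i\omega)$ to $-(i\omega)^n$ is $\omega^{j-n}$ if $n-j$ is even, and $i\omega^{j-n}$ if $n-j$ is odd. At $s=i\omega$ we therefore have
\[
\re\big[\phi_j\overline{\phi_l}\big]\ge0,\qquad \re\big[\phi_j\overline{(-s^n)}\big]\ge0,\qquad j,l<n .
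\]
The remaining part of $\langle\phi_j,\phi_n\rangle_p$ is $\frac1\pi\int_0^\infty\re(\phi_j/p)\,\dd\omega$. By \eqref{real}, it equals $1/2$ if $j=n-1$ and $0$ if $j<n-1$. This proves \eqref{align}.

\emph{Step 2: (Sufficiency)}

Let $U_n<1$. By Lemma 2, there is a monic Hurwitz $p$ with $M^2\|p-w\|_p^2<1$. For a given plant, choose
\begin{equation}\label{informed}
k_j=p_jI+a_j .
\end{equation}
Then $P=pI$ and $Q=\sum_j(c_j-ea_j)s^j-e\phi_n$. For a real unit vector $v$, we can write $Qv=\sum_{j=0}^nb_j\phi_j$, where $b_j\in\mathbb R^m$ satisfy
\[
\|b_j\|\le N_j+ML_j=MA_j\quad(j<n),\qquad \|b_n\|\le M .
\]
It follows from \eqref{align} that
\[
\frac1\pi\int_0^\infty\|QP^{-1}v\|^2\dd\omega
=\sum_{j,l=0}^n b_j^\T b_l\,\langle\phi_j,\phi_l\rangle_p
\le M^2\Big\|\phi_n+\sum_jA_j\phi_j\Big\|_p^2=M^2\|p-w\|_p^2 .
\]
Hence $J<1$.

\emph{Step 3: (Necessity)}

Let $U_n\ge1$. We use the classical minimum energy argument. The plant \eqref{worst} consists of $m$ copies of a scalar plant. Keep one of them, and put $v=u-\sum_j\sigma_jN_jx_j/M$. Its equation becomes
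\[
\dd x=(\mathcal Ax+bv)\dd t-Mbv\,\dd B_t,
\]
where $\mathcal A$ is the companion matrix of $w$ and $b=(0,\dots,0,1)^\T$. Since $h(w)>0$, the matrix $\mathcal A$ has eigenvalues in the open right half-plane. The corresponding spectral projection gives
\[
\dd y=(\mathcal A_+y+b_+v)\dd t-Mb_+v\,\dd B_t,
\]
where $(\mathcal A_+,b_+)$ is controllable and $\operatorname{tr}\mathcal A_+=h(w)$.

The equation $\mathcal A_+Z+Z\mathcal A_+^\T=b_+b_+^\T$ has a positive definite solution. Multiplying by $Z^{-1}$ and taking traces, we get $b_+^\T Z^{-1}b_+=2h(w)$. For $V=y^\T Z^{-1}y$, it follows that
\[
\mathcal LV=\big(b_+^\T Z^{-1}y+v\big)^2+(U_n-1)v^2\ge0 .
\]
Thus $\mathbb EV$ is nondecreasing under every control allowed in the theorem. If $y(0)\ne0$, the state cannot tend to zero in mean square. \hfill$\square$

\subsection{Proof of Theorem 2}
Part (ii) follows from Theorem 1, because the gains \eqref{informed} are scalar and independent of the plant when all $a_j$ vanish. We prove (i) in Steps 1 and 2, and (iii) in Steps 3 and 4.

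\emph{Step 1: (An estimate at each frequency)}

Since $U_n$ is continuous in the bounds, we may increase $L_0$ slightly and assume $A_0>0$. The right side of \eqref{design} is then a positive even monic polynomial in $\omega$, so $p$ exists by spectral factorization. Take $k_j=p_j$. At $s=i\omega$ with $\omega>0$, define $\theta\in(0,\pi/2)$ by $\tan\theta=4\sqrt{X^2+Y^2}$, and put
\[
\kappa:=\Big|1-\frac{s^n}{p}\Big|,\qquad
\alpha:=\frac{\sum_jL_j\omega^j}{|p|},\qquad
\beta:=\frac{\sum_jN_j\omega^j}{M|p|},\qquad
\rho:=\sqrt{\kappa^2+\sin^2\theta}.
\]
Since $|s^n/p|=\cos\theta$, we have
\begin{equation}\label{ab}
\kappa\le1+\cos\theta,\qquad \alpha+\beta=(X+Y)\cos\theta\le\frac{\sin\theta}{\sqrt8}.
\end{equation}
In particular $\alpha\le1/\sqrt8$, and by continuity this also holds at $\omega=0$. So the monic polynomial $\det(pI-r\sum_ja_js^j)$ has no imaginary zero for $0\le r\le1$. It is Hurwitz at $r=0$, hence $\det P$ is Hurwitz. Moreover,
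\begin{equation}\label{point}
\|QP^{-1}\|\le M\,\frac{\kappa+\beta}{1-\alpha}.
\end{equation}

We claim that $(\kappa+\beta)/(1-\alpha)\le\sqrt2\rho$. By \eqref{ab},
\[
\kappa+\beta+\sqrt2\rho\alpha\le\max\Big\{\kappa+\frac{\sin\theta}{\sqrt8},\ \kappa+\frac{\rho\sin\theta}2\Big\}.
\]
The first entry is at most $\sqrt{9/8}\,\rho$ by the Cauchy--Schwarz inequality. For the second, note that $\kappa/\rho$ increases with $\kappa$ and equals $\cos(\theta/2)$ at $\kappa=1+\cos\theta$. So the second entry is at most $\rho[\cos(\theta/2)+\sin(\theta/2)]\le\sqrt2\rho$. The claim follows, and it gives
\begin{equation}\label{JH}
J\le2M^2H,\qquad H:=\frac1\pi\int_0^\infty\rho^2\dd\omega .
\end{equation}

\emph{Step 2: (Comparison of $H$ with $h(w)$)}

Formula \eqref{energy} with $f=s^n$ yields
\begin{equation}\label{H}
H=\frac1\pi\int_0^\infty\log(1+\tan^2\theta)\,\dd\omega .
\end{equation}
For $r\ge0$, let $Y_r:=Y+r/\omega$ and
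\[
\Phi(r):=\frac1\pi\int_0^\infty\log\big(1+X^2+Y_r^2\big)\dd\omega .
\]
Comparing term by term, we have $4X(2\omega)\le X(\omega)$ and $4Y(2\omega)\le Y(\omega)+A_{n-1}/\omega$. The substitution $\omega\mapsto2\omega$ in \eqref{H} thus gives $H\le2\Phi(A_{n-1})$. Also $Y_r/\omega\le-\partial_\omega Y_r$, so for $r>0$
\[
\Phi'(r)=\frac2\pi\int_0^\infty\frac{Y_r/\omega}{1+X^2+Y_r^2}\,\dd\omega
\le\frac2\pi\int_0^\infty\frac{-\partial_\omega Y_r}{1+Y_r^2}\,\dd\omega=1 .
\]
With \eqref{hint}, this gives $H\le2[\Phi(0)+A_{n-1}]\le4h(w)$. By \eqref{JH}, every plant satisfies $J\le4U_n<1$. This proves (i).

\emph{Step 3: (The gains are forced near $M^*$)}

Let all $N_j$ vanish, so that $w$ does not depend on $M$. Suppose that $M^\circ=M^*$. Take a sequence $M\uparrow M^*$ with jointly stabilizing gains, and write $k(s)=\sum_jk_js^j$. Under scalar gains the plant \eqref{worst} splits into scalar loops. By Lemma 1, $p=w+k$ is Hurwitz and
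\[
\|p-w\|_p^2<M^{-2}\longrightarrow2h(w).
\]
Lemma 2 now shows that
\begin{equation}\label{limit}
k\longrightarrow w^\flat-w .
\end{equation}

In case (a), let $j$ be the least index with $L_j>0$. Since $\sigma_j=-1$, the lowest term of $w$ is $L_js^j$. The lowest term of $w^\flat$ has the same degree, and its coefficient is positive with the same modulus. So \eqref{limit} gives $k_j\to0$. But stability of a plant with scalar coefficients and $a_j=L_jI$ requires $k_j>L_j$, a contradiction.

\emph{Step 4: (A rotating drift)}

In case (b), $w=(s-\lambda)(s+\mu)$, where $\lambda\mu=L_0$, $\lambda-\mu=L_1$ and $\lambda>\mu>0$. By \eqref{limit},
\begin{equation}\label{lim2}
k_0\to2\lambda\mu,\qquad k_1\to2\lambda,\qquad M^2\to1/(2\lambda).
\end{equation}
Identify the first two coordinates of $\mathbb R^m$ with $\mathbb C$, and fix $\varphi$ with $\mu/\lambda<\cos\varphi<1$. On these coordinates take $a_0=L_0(\cos\varphi+i\sin\varphi)$, $a_1=L_1$ and $e=M$. Let all other entries of the coefficients vanish. Put
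\[
\kappa_0:=k_0-L_0\cos\varphi,\qquad \kappa_1:=k_1-L_1>0,\qquad \delta:=L_0\sin\varphi .
\]
Start from $x_0=0$, $x_1=1$, and let $G_{jl}:=\int_0^\infty\mathbb E[x_j\bar x_l]\dd t$. These integrals converge by stability. It\^o's formula for $|x_0|^2$ and $x_1\bar x_0$ gives
\[
\re G_{10}=0,\qquad G_{11}=(\kappa_0-i\delta)G_{00}+\kappa_1G_{10}.
\]
Hence $G_{11}=\kappa_0G_{00}$ and $G_{10}=i\delta G_{00}/\kappa_1$. It\^o's formula for $|x_1|^2$ then gives
\[
1=G_{00}\big[\,2\kappa_0\kappa_1-2\delta^2/\kappa_1-M^2(k_0^2+\kappa_0k_1^2)\,\big].
\]
The bracket is therefore positive. By \eqref{lim2}, however, it tends to
\[
\frac{2\lambda\mu^2(1-\cos\varphi)(\mu-\lambda\cos\varphi)}{\lambda+\mu}<0 .
\]
This contradiction completes the proof. \hfill$\square$

\subsection{Proof of Corollary 1}
Fix $\gamma>0$ and let $M^2=\gamma\pi/(2n)$. All $A_j$ equal $A:=L+N/M$, which is bounded away from zero and is $O(\sqrt n)$. Since $(1+X)^2+Y^2\ge\max\{1,A^2\omega^{-2n}\}$, formula \eqref{hint} gives $2h(w)\ge2nA^{1/n}/\pi$. Hence $\liminf U_n\ge\gamma$. If $\gamma>1$, then $M>M^*$ for large $n$.

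For the other direction, replace $16$ by $r^2$ in \eqref{design}, where $r=n^{1/4}$ and $n>4$. Repeat Step 1 of the preceding proof with $\tan\theta=r\sqrt{X^2+Y^2}$. Now $\alpha+\beta\le\eta\sin\theta$ with $\eta=\sqrt2/r<1$. So $\det P$ is Hurwitz, and \eqref{point} and the Cauchy--Schwarz inequality give
\[
J\le\frac{1+\eta^2}{(1-\eta)^2}M^2H,
\]
where $H$ is again given by \eqref{H}. We have $X+Y\le nA\max\{1,\omega^{-n}\}$ for $\omega\le2$, and $X+Y\le2A/\omega$ for $\omega\ge2$. Therefore
\[
H\le\frac{2n}\pi+\frac2\pi\log(1+r^2n^2A^2)+2rA=\frac{2n}\pi+O(n^{3/4}).
\]
Thus $J\le\gamma+o(1)$, uniformly in $m$ and in the plant. If $\gamma<1$, then $M\le M^\circ$ for large $n$. Since $M^\circ\le M^*$, the result follows. \hfill$\square$

\subsection{Proof of Theorem 3}
Write $p,q$ for the scalar polynomials in \eqref{PQ}. For fixed $q$, regard $J$ as a function of $p_0,\dots,p_{n-1}$ with values in $[0,\infty]$. Note that $\tau_j=1$ puts $p_j$ at the lower end of its interval. We use the polynomials $E,F,D$ of Lemma 3.

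\emph{Sufficiency:} Fix the odd coefficients of $p$. We claim that the maximum of $J$ over the box of even coefficients is attained at a corner with $\tau_j=1$ for some even $j\ge2$. We may assume that some choice of even coefficients makes $p$ Hurwitz, since otherwise $J\equiv\infty$.

Under this assumption, $p$ is Hurwitz if and only if $ED'>0$ at every zero of $D$. Necessity is part of Lemma 3. Conversely, these inequalities are affine in the even coefficients, so they persist on the segment that joins $p$ to a Hurwitz choice. They exclude imaginary zeros along this segment, and hence $p$ is Hurwitz.

Formula \eqref{quad0} now shows that $J$ is convex in the even coefficients, so its maximum is attained at a corner. It also shows that $J$ does not increase when a positive multiple of $zF'$ is added to $E$. Indeed, $zF'$ vanishes at $0$ and equals $D'$ at the other zeros of $D$. This direction leaves $p_0$ fixed and raises $p_{2l}$ at the positive rate $lp_{2l+1}$, for $2\le2l\le n-1$.

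Consider a corner with $\tau_j=-1$ for all even $j\ge2$. If one of these $L_j$ is zero, we can change $\tau_j$ to $1$ without changing the plant. Otherwise, moving backwards along the above direction leads to a point in the convex hull of the corners obtained by changing exactly one of these $\tau_j$ to $1$. The value of $J$ at the original corner is at most its value at this point. By convexity, that is at most its value at one of the changed corners. This proves the claim.

The same argument applies to the odd coefficients, with \eqref{quad1} and the condition $-DE'>0$ at the zeros of $E$. Here we add a positive multiple of $-E'$ to $F$. This raises $-DE'$ at those zeros, and it raises every $p_{2l+1}$ with $2l+1\le n-1$ at the positive rate $(l+1)p_{2l+2}$. Applying the two reductions in turn shows that the maximum of $J$ over \eqref{box} is attained on $\Sigma_n$. By Lemma 1, $\Sigma_n$ is a test set.

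\emph{Necessity:} Suppose that $\tau\in\Sigma_n\setminus\mathcal S$, and take $p,q$ from Lemma 4. Choose $c_j=0$, $k_j=q_j$, $\bar a_j=q_j-p_j$ and $L_j=\varepsilon$. The plant indexed by $\xi\in[-1,1]^n$ has closed-loop polynomial $p-\varepsilon\sum_j\xi_js^j$. Hence
\[
J=e^2\Big(\|q\|_p^2+\varepsilon\sum_j\Big|\frac{\partial\|q\|_p^2}{\partial p_j}\Big|\tau_j\xi_j+O(\varepsilon^2)\Big).
\]
All the derivatives are nonzero and $\mathcal S$ is finite. For small $\varepsilon>0$, the value at $\xi=\tau$ therefore exceeds every value on $\mathcal S$. Choose $e$ so that $J=1$ at $\xi=\tau$. By Lemma 1, this loop is not stable, while all loops indexed by $\mathcal S$ are stable. So $\mathcal S$ is not a test set.

Finally, $\tau_0$ is unrestricted in $\Sigma_n$, there are $\lfloor n/2\rfloor$ odd indices, and there are $\lfloor(n-1)/2\rfloor$ even indices $j\ge2$. This gives the count. \hfill$\square$

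\section{Conclusion}
For linear plants with constant norm-bounded coefficients, the quartic inequality of \cite{ZZ} is the second order case of the condition $U_n<1$. At every order and in every dimension, this condition says exactly when a designer who knows the plant can always succeed. A designer who knows only the bounds may tolerate less noise, but loses at most a factor of two in the noise amplitudes. We have not determined $M^\circ$ in general, and we do not claim that the constant $1/4$ is optimal. Nonlinear plants are not covered, and the exact nonlinear threshold asked for in \cite[Remark 3]{ZZ} is not determined here.

\section*{Appendix}
\subsection*{A. Auxiliary results}
The first three lemmas are classical in substance. We include short proofs of the forms used above. For Lemma 1 see \cite{WB,PDV}, and for the minimum in Lemma 2 see \cite{BMF}.

\begin{Lemma}
If $J<1$, the closed loop is stable. If $m=1$, the converse also holds.
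\end{Lemma}
\emph{Proof:} Write the loop as $\dd x=\mathcal Ax\,\dd t+\mathcal B\mathcal Cx\,\dd B_t$, where $\mathcal B$ is the inclusion into the last block. Then $\det(sI-\mathcal A)=\det P$ and $\mathcal C(sI-\mathcal A)^{-1}\mathcal B=QP^{-1}$. If $\mathcal A$ is Hurwitz, let $W_\varepsilon$ solve $\mathcal A^\T W_\varepsilon+W_\varepsilon\mathcal A=-\mathcal C^\T\mathcal C-\varepsilon I$. By Parseval's identity, $\|\mathcal B^\T W_0\mathcal B\|=J$. If $J<1$, then $\mathcal L(x^\T W_\varepsilon x)\le-\varepsilon\|x\|^2$ for small $\varepsilon>0$, which proves stability.

Conversely, stability gives $\mathbb Ex(t)\to0$, so $\mathcal A$ is Hurwitz. For $m=1$ we have $\mathcal L(x^\T W_0x)=(J-1)|\mathcal Cx|^2$. If $J\ge1$ and $x(0)=\mathcal B$, then $\mathbb E[x^\T W_0x]\ge1$ at all times, a contradiction. \hfill$\square$

We also need two integral formulas. Let $f,p$ be monic of degree $n$, with $p$ Hurwitz, and let $\deg q<n$. Then
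\begin{align}
\frac1\pi\int_0^\infty\re\frac{q(i\omega)}{p(i\omega)}\,\dd\omega&=\frac{q_{n-1}}2,\label{real}\\
\frac1\pi\int_0^\infty\log\frac{|f(i\omega)|^2}{\omega^{2n}}\,\dd\omega&=2h(f)+f_{n-1}.\label{jensen}
\end{align}
The first follows by closing the contour in the right half-plane. The second follows by summing $\int_0^\infty\log|1+\zeta^2/\omega^2|\,\dd\omega=\pi|\re\zeta|$ over the zeros $\zeta$ of $f$.

\begin{Lemma}
Let $f,p$ be as above, and put $S=f(i\omega)/p(i\omega)$. Then
\begin{equation}\label{energy}
\|p-f\|_p^2=2h(f)+\frac1\pi\int_0^\infty\big(|S|^2-1-\log|S|^2\big)\dd\omega .
\end{equation}
The infimum over $p$ is $2h(f)$, and every minimizing sequence converges to $f^\flat$.
\end{Lemma}
\emph{Proof:} We have $|1-S|^2=|S|^2-1+2\re(1-S)$. By \eqref{real}, the last term contributes $p_{n-1}-f_{n-1}$. By \eqref{jensen}, $\frac1\pi\int_0^\infty\log|S|^2\dd\omega=2h(f)+f_{n-1}-p_{n-1}$. These two identities give \eqref{energy}.

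The integrand in \eqref{energy} is nonnegative. If $|p(i\omega)|^2=|f(i\omega)|^2+\varepsilon$, it decreases to zero almost everywhere as $\varepsilon\downarrow0$. This gives the infimum. Every subsequence of a minimizing sequence has a further subsequence along which $|p(i\omega)|^2\to|f(i\omega)|^2$ almost everywhere, and hence coefficientwise. The zeros of $p$ are then bounded. Any limit of $p$ has its zeros in the closed left half-plane and has the same modulus as $f$ on the axis, so it equals $f^\flat$. \hfill$\square$

For a monic $p$ of degree $n$ and $\deg q<n$, put $z=\omega^2$ and write
\[
p(i\omega)=E(z)+i\omega F(z),\qquad D(z):=zF(z),\qquad R(z):=|q(i\omega)|^2 .
\]
The Hermite--Biehler theorem \cite[Ch.~XV]{Gant} states that $p$ is Hurwitz if and only if $E(0),F(0)>0$ and there are numbers $0=z_0<z_1<\dots<z_{n-1}$ such that the zeros of $D$ are the $z_l$ with even $l$, and the zeros of $E$ are the $z_l$ with odd $l$. All these zeros are then simple.

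\begin{Lemma}
Let $p$ be Hurwitz. Then $ED'>0$ at the zeros of $D$, and $-DE'>0$ at the zeros of $E$. Moreover,
\begin{align}
2\|q\|_p^2&=\sum_{l\text{ even}}\frac{R(z_l)}{E(z_l)D'(z_l)}+\mathbf 1_{\{n\text{ even}\}}\frac{q_{n-1}^2}{p_{n-1}}\label{quad0}\\
&=\sum_{l\text{ odd}}\frac{R(z_l)}{-D(z_l)E'(z_l)}+\mathbf 1_{\{n\text{ odd}\}}\frac{q_{n-1}^2}{p_{n-1}}.\label{quad1}
\end{align}
\end{Lemma}
\emph{Proof:} The signs follow from interlacing. Let $p^*(s)=p(-s)$, $q^*(s)=q(-s)$ and $f=(p\pm p^*)/2$. The number $\|q\|_p^2$ is the sum of the residues, at the zeros of $p$, of
\[
\frac{qq^*}{pp^*}=\frac{qq^*}{2fp^*}\pm\frac{qq^*}{2fp}.
\]
The first term has no pole there. So $\|q\|_p^2$ is minus the sum of the residues of the second term at the zeros of $f$ and at infinity.

For the lower sign, $f=sF(-s^2)$. Then $f'p=2ED'$ at each nonzero zero of $f$, and $f'p=ED'$ at the origin. For the upper sign, $f=E(-s^2)$, and $f'p=2DE'$ at each zero. Each positive $z_l$ corresponds to two zeros $\pm i\sqrt{z_l}$. Infinity contributes $q_{n-1}^2/(2p_{n-1})$ if $\deg f=n-1$, and nothing otherwise. This gives both formulas. \hfill$\square$

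\subsection*{B. Gradients with prescribed signs}
\begin{Lemma}
For $n\ge3$ and $\tau\in\Sigma_n$, there are a monic Hurwitz $p$ of degree $n$ and a polynomial $q$ of degree less than $n$ such that $\tau_j\,\partial\|q\|_p^2/\partial p_j<0$ for $0\le j\le n-1$.
\end{Lemma}

\emph{Step 1: (Reduction to positive interpolation)}

Given $g\in\mathbb R^n$, define linear functionals on polynomials in $z$ by $\Lambda_0((-z)^l)=g_{2l}$ and $\Lambda_1((-z)^l)=g_{2l+1}$, where $g_j=0$ for $j\ge n$. Differentiate \eqref{quad0} with respect to $E$ in the directions $D/(z-z_l)$, $l$ even. Differentiate \eqref{quad1} with respect to $F$ in the directions $E/(z_l-z)$, $l$ odd. These directions form a basis for the variations of $p_0,\dots,p_{n-1}$. Hence $g=-2\nabla_p\|q\|_p^2$ holds if and only if
\begin{equation}\label{interp}
R(z_l)=\begin{cases}
E(z_l)^2\,\Lambda_0\big(D/(z-z_l)\big),& l\text{ even},\\[2pt]
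z_lF(z_l)^2\,\Lambda_1\big(E/(z_l-z)\big),& l\text{ odd}.
\end{cases}
\end{equation}
For given $p$ and $g$, these $n$ values determine a polynomial $R$ of degree at most $n-1$. Call $R$ \emph{positive} if it has degree $n-1$ and $R>0$ on $[0,\infty)$. A positive $R$ equals $|q(i\omega)|^2$ for some $q$, by spectral factorization. For fixed $p$, positivity is an open condition on $g$.

Choose an even $j_0\ge2$ and an odd $j_1$ with $\tau_{j_0}=\tau_{j_1}=1$. Let $g_{j_0}=1$, let $g_{j_1}=\nu>0$, and let the other entries vanish. It suffices to find $p$ and $\nu$ for which $R$ is positive, since we may then add a small positive multiple of $\tau$ to $g$. Multiplying $p$ by a positive constant multiplies the data \eqref{interp} by its cube, so $p$ may be normalized at the end.

\emph{Step 2: (Clustered zeros)}

Let $d=\lfloor(n-1)/2\rfloor\ge1$. Put $\vartheta=0$ for odd $n$ and $\vartheta=1/2$ for even $n$. For small $\varepsilon>0$, set $z_l=1+l\varepsilon$ for $1\le l\le2d$, and
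\[
C:=\prod_{l=1}^d(z_{2l-1}-z),\qquad F:=\prod_{l=1}^d(z_{2l}-z),\qquad E:=(1-\vartheta z)C .
\]
For even $n$ there is one more node, $z_{n-1}=2$. By the Hermite--Biehler theorem, these polynomials define a Hurwitz $p$ of degree $n$. With $\Pi:=(1-z)^{d-1}$, put
\[
\beta_0:=\Lambda_0(\Pi),\quad \beta_1:=\Lambda_0(-z\Pi),\quad
\alpha_0:=\Lambda_1(\Pi),\quad \alpha_1:=\Lambda_1(-z\Pi),
\]
and let $\beta:=\beta_0+\beta_1$ and $\alpha:=\alpha_0+\alpha_1$. All these numbers are nonnegative. Since $2\le j_0\le2d$, we have $\beta_1>0$. Also $\alpha_0>0$, except when $n$ is even and $j_1=n-1$, in which case $\alpha_0=0<\alpha_1$. The numbers $\alpha_0,\alpha_1$ are proportional to $\nu$.

Up to factors tending to $1$ as $\varepsilon\to0$, the values \eqref{interp} are
\begin{equation}\label{values}
\begin{aligned}
&(1-\vartheta)^2\beta_1C(z_l)^2&&\text{for }l=2,4,\dots,2d,\\
&(\alpha_0+\vartheta\alpha_1)F(z_l)^2&&\text{for }l=1,3,\dots,2d-1,\\
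&\beta&&\text{at }z=0,\\
&\alpha&&\text{at }z=2\text{, if $n$ is even}.
\end{aligned}
\end{equation}

\emph{Step 3: (An approximate interpolant)}

Choose $\nu$ so that
\begin{equation}\label{nu}
\alpha>\beta,\qquad(\beta_0+\vartheta\beta_1-\alpha_0)^2<4\beta_1(\alpha_0+\vartheta\alpha_1).
\end{equation}
If $\alpha_0>0$, this is achieved by making $\alpha_0=\beta_0+2\beta_1$. If $\alpha_0=0$, it holds for large $\nu$. Define
\begin{align*}
\ell(z)&:=\beta+(\alpha-\beta)\vartheta z,\\
\mathcal Q(y_1,y_2)&:=(1-\vartheta)^2\beta_1y_1^2+(1-\vartheta)(\beta_0+\vartheta\beta_1-\alpha_0)y_1y_2+(\alpha_0+\vartheta\alpha_1)y_2^2 .
\end{align*}
By \eqref{nu}, $\mathcal Q$ is positive definite, and direct addition gives $\mathcal Q(1,1)=\ell(1)$. The polynomial
\[
R_0(z):=\ell(z)\,\mathcal Q\big(C(z),F(z)\big)/\ell(1)
\]
has degree $n-1$. Both $C$ and $F$ tend to $(1-z)^d$. Comparison with \eqref{values} therefore shows that $R(z_l)/R_0(z_l)\to1$ at each of the $n$ nodes.

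\emph{Step 4: (The interpolation error)}

Put $\Delta:=\varepsilon+|z-1|$. The following estimates are uniform in $z\ge0$ and in small $\varepsilon$. The sum $C^2+F^2$ is $\varepsilon^{2d}$ times a fixed polynomial of degree $2d$ in $(z-1)/\varepsilon$, and this polynomial has no real zero. Hence $R_0$ lies between two positive constant multiples of $(1+\vartheta z)\Delta^{2d}$.

Let $\psi_l$ be the Lagrange basis polynomial of the node $z_l$. For $1\le l\le2d$, we have
\[
R_0(z_l)=O(\varepsilon^{2d}),\qquad
\psi_l(z)=O\big(z(1+\vartheta z)(\Delta/\varepsilon)^{2d-1}\big).
\]
Since $\varepsilon z\le\Delta$, it follows that $R_0(z_l)\psi_l(z)=O(R_0(z))$. The same bound holds at the remaining nodes, where $R_0(z_l)=O(1)$ and $\psi_l(z)=O((1+\vartheta z)\Delta^{2d})$. Consequently,
\[
|R(z)-R_0(z)|\le\sum_{l=0}^{n-1}\Big|\frac{R(z_l)}{R_0(z_l)}-1\Big|\,R_0(z_l)|\psi_l(z)|=o(1)R_0(z).
\]
For small $\varepsilon$ we obtain $R\ge R_0/2$ on $[0,\infty)$. So $R$ is positive, and the lemma follows from Step 1. \hfill$\square$

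\end{document}
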